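# Broadcast Timing Accelerates the Distributed Subgradient Algorithm over Graphs with a Nearly Symmetric Time Average

Claude

*Autonomous unpublished manuscript*

This paper asks how much communication the choice of broadcast times can save in the event-triggered distributed subgradient algorithm of Lü and Li, when the update law is left unchanged. For Lipschitz convex objectives, broadcasting at every step takes on the order of $\varepsilon^{-2}$ broadcasts to reach accuracy $\varepsilon$. We prove that an explicit aperiodic schedule needs only $O(\varepsilon^{-1.573})$, with a constant step-size and a sufficiently small gain, both tuned to $\varepsilon$. The result holds in every dimension, provided that the graph sequence has a time average that is strongly connected, weight-balanced, and symmetric or mildly asymmetric. We also prove two lower bounds for nonincreasing step-sizes with a bounded sum of squares. First, if the weights may switch arbitrarily between two levels, every deterministic causal trigger that keeps the states bounded needs $\Omega(\varepsilon^{-2})$ broadcasts. Second, stable periodic broadcasting needs $\Omega(\varepsilon^{-2})$ broadcasts even on a fixed graph with two agents.

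## 1. Introduction

In distributed optimization, a network of agents minimizes a sum of private convex functions by exchanging estimates with neighbors. The basic method is the distributed subgradient algorithm of Nedić and Ozdaglar [1]. Since communication often costs more than computation, many authors have combined such methods with event-triggered sampling [2–5]. An agent then broadcasts only at selected instants, and its last broadcast value is held in between.

Lü and Li [6] studied this combination over time-varying balanced digraphs. They proved convergence under a geometrically decaying threshold, observed few broadcasts in a simulation, and left the convergence rate open. The question behind their work is whether a trigger can reduce the *order* of the number of broadcasts needed for accuracy $\varepsilon$.

For Lipschitz convex objectives, the standard guarantee is $O(\varepsilon^{-2})$ broadcasts. The usual analyses of triggers [4–6] and of increasingly sparse communication [7] treat old information as an error, and they do not improve this order. Primal-dual methods attain $O(\varepsilon^{-1})$, which is optimal in the usual oracle models [8–11], but they change the update law and add state variables. To our knowledge, no improvement of the exponent was known for the law of [6] itself.

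Our approach builds on two earlier ideas. The first is that the distributed gradient method on an undirected graph minimizes a penalized objective [12]. The second is the silver step-size schedule of Altschuler and Parrilo [13], which accelerates gradient descent without momentum. Bok and Altschuler [14] extended it to proximal gradient descent, and rules for joining schedules were developed in [15, 16]. The silver ratio, the recursive shape of our schedule, and the general form of our inductive inequality come from these works.

Their theorems do not cover the present algorithm. Between broadcasts, an agent approximately follows a nonsmooth subgradient flow, which is neither a gradient step nor a proximal step. Moreover, on a directed graph the consensus term need not be the gradient of any function.

*Contributions.* Let $\rho=1+\sqrt2$.

First, suppose that the averaged graph is strongly connected, balanced, and nearly symmetric, with condition number $\kappa$. With a tuned constant step-size and a small gain,
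$$O\big((\kappa\varepsilon^{-2}\log(2\kappa/\varepsilon))^{\log_\rho 2}\big),\qquad \log_\rho2=0.7864\ldots,$$
broadcasts per agent suffice (Theorem 7). The proof joins two schedules by evaluating one inequality at two points, an argument that needs no potential function.

Second, for nonincreasing step-sizes with a bounded sum of squares, no deterministic causal trigger with bounded states improves on $\varepsilon^{-2}$ under arbitrary switching (Theorem 11). For two agents and the threshold trigger of [6], the boundedness hypothesis is not needed.

Third, for the same step-sizes, stable periodic broadcasting does not improve on $\varepsilon^{-2}$ on a fixed graph with two agents (Theorem 12). Hence the saving in Theorem 7 cannot be obtained by tuning the gain, the step-size, and a stable period.

Section 2 formulates the problem. Section 3 contains the results and their proofs, Section 4 works out an example, and Section 5 concludes.

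## 2. Preliminaries and Concepts

### 2.1. Algebraic Graph Theory

There are $N\ge2$ agents. At time $t$, agent $i$ gives weight $w_{ij}(t)\ge0$ to agent $j\neq i$. The weight matrix is $W(t)$, and its Laplacian $L(t)$ has entries $l_{ij}=-w_{ij}$ and $l_{ii}=\sum_{j\ne i}w_{ij}$. Thus $L(t)\mathbf 1=0$. A digraph is weight-balanced if its Laplacian also satisfies $\mathbf 1^TL=0$.

**Assumption 1** (nearly symmetric time average). The limit $\bar L=\lim_{T\to\infty}T^{-1}\sum_{t<T}L(t)$ exists and is the Laplacian of a strongly connected, weight-balanced digraph. Moreover,
$$\tfrac12\,|u^T(\bar L-\bar L^T)v|\le0.45\sqrt{(u^T\bar Lu)(v^T\bar Lv)}\qquad\forall u,v\in\mathbb R^N.\tag{1}$$

Condition (1) is automatic for undirected graphs. The limit exists for fixed and periodic sequences, and almost surely for bounded stationary ergodic ones. We write $\lambda_2$ and $\lambda_N$ for the smallest positive and the largest eigenvalue of $(\bar L+\bar L^T)/2$, and we put
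$$\kappa=\frac{\lambda_N}{\lambda_2},\qquad D(T)=\frac1{\lambda_N}\max_{t\le T}\Big\|\sum_{s<t}(L(s)-\bar L)\Big\|.$$
Under Assumption 1, $D(T)=o(T)$.

### 2.2. Notations

Vectors of $\mathbb R^n$ carry the Euclidean norm, and matrices carry the operator norm. For stacked vectors $x=(x_1,\dots,x_N)\in(\mathbb R^n)^N$, we use the inner product $\langle x,y\rangle=N^{-1}\sum_ix_i^Ty_i$ and its norm. A point of $\mathbb R^n$ is identified with the stacked vector of its $N$ copies. The subdifferential is denoted by $\partial$, and $\nabla f_i(x)$ is any element of $\partial f_i(x)$.

### 2.3. Distributed Optimization Problem

The agents minimize $f=N^{-1}\sum_if_i$ over $\mathbb R^n$, and only agent $i$ knows $f_i$.

**Assumption 2** (objectives). Each $f_i$ is convex, with subgradients of norm at most $M$. The function $f$ has a minimizer $x^*$ such that $\|x_i(0)-x^*\|\le R$ for all $i$.

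The error of a stacked state is
$$\mathcal E(x)=\frac1N\sum_{i=1}^Nf(x_i)-f(x^*).$$
Accuracy $\varepsilon$ means $\mathcal E(x)\le\varepsilon MR$.

## 3. Main Results

### 3.1. Distributed Subgradient Algorithm

The update law of [6] is
$$x_i(t+1)=x_i(t)+h\sum_jw_{ij}(t)\big(\hat x_j(t)-\hat x_i(t)\big)-hg(t)\nabla f_i(x_i(t)).\tag{2}$$
Here $h>0$ is the gain, $g(t)>0$ is the step-size, and $\hat x_i(t)$ is the state of agent $i$ at its latest broadcast up to and including time $t$. All agents broadcast at $t=0$. As in [6], a held value is available to whichever agents are currently neighbors.

A rule is *synchronous* if all agents broadcast at the same instants. A *threshold rule* makes agent $i$ broadcast when $\|\hat x_i(t-1)-x_i(t)\|>\delta(t)$, for a common sequence $\delta(t)$. The rule of [6] has a geometric $\delta(t)$.

We now define our schedule. Fix an integer $k\ge1$ with $\rho^k\ge24k\kappa$, and put
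$$\tau_0=\frac1{24k},\qquad S_j=\rho^j\tau_0,\qquad S=S_k.$$
Define lists of *holds* by concatenation:
$$H_0=(\tau_0),\qquad H_{j+1}=(H_j,\ S_j/\rho,\ H_j).\tag{3}$$
Since $2+1/\rho=\rho$, the list $H_j$ has $2^{j+1}-1$ entries with sum $S_j$.

For each successive entry $\tau$ of $H_k$, all agents broadcast once and then perform $\lceil\tau/(h\lambda_N)\rceil$ steps of (2) with
$$g(t)=g=\frac{\lambda_NR}{M\sqrt{\kappa S}}.\tag{4}$$
Let $T$ be the total number of steps. The same trajectory is produced by the threshold rule with $\delta(t)=0$ at the scheduled instants and $\delta(t)=\infty$ otherwise.

Assumptions 1 and 2 are in force through Section 3.2. By rescaling, we take $M=R=\lambda_N=1$ in the proofs. Then $S\ge\kappa\ge1$ and $g=(\kappa S)^{-1/2}\le1$. We use the tolerances
$$\omega=\frac1{2S},\qquad\theta=4^{-k}\omega,\qquad\zeta=\frac{\theta\tau_0}{50},$$
and we require the gain to satisfy
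$$64\,S\,h\lambda_N\,(D(T)+1)\le\zeta^2.\tag{5}$$
Every sufficiently small $h$ satisfies (5), because $h\lambda_NT\to S$ as $h\to0$ and $D(T)=o(T)$.

Let $Q=\bar L\otimes I_n$ and $|x|_Q^2=\langle Qx,x\rangle$, so that $|x|_Q\le\|x\|$. If $Q_s$ is the symmetric part of $Q$, then (1) gives $Q=Q_s^{1/2}(I+J)Q_s^{1/2}$, with $J$ skew-symmetric and $\|J\|\le0.45$. Hence $\|I+J\|^2\le\nu^2:=5/4$, and
$$|\langle Qx,y\rangle|\le\nu|x|_Q|y|_Q,\qquad\|Qx\|\le\nu|x|_Q.\tag{6}$$

The function $F(x)=N^{-1}\sum_if_i(x_i)$ has the subgradients $(\nabla f_i(x_i))_i$, which have norm at most 1. In place of differences of a potential, we use
$$\Theta(x,y)=gF(x)-gF(y)+\tfrac12\langle Q(x+y),x-y\rangle.$$
Clearly $\Theta(x,y)=-\Theta(y,x)$. Expanding and using (1) gives
$$\begin{aligned}|\Theta(x,y)-\Theta(x,z)-\Theta(z,y)|&=\tfrac12|\langle(Q-Q^T)(x-z),x-y\rangle|\\&\le0.45\,|x-z|_Q\,|x-y|_Q.\end{aligned}\tag{7}$$

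Let $\bar x$ be the mean of the $x_i$, and let $d=\|x-\bar x\|$. Then $|x|_Q^2\ge d^2/\kappa$, $F(x)\ge f(\bar x)-d$, and $\mathcal E(x)\le f(\bar x)-f(x^*)+d$. Since $Qx^*=Q^Tx^*=0$, we also have $\Theta(x,x^*)=g(F(x)-f(x^*))+\frac12|x|_Q^2$. Minimizing the resulting bounds over $d$ yields
$$\Theta(x,x^*)\ge-\omega,\qquad\Theta(x,x^*)\ge g\,\mathcal E(x)-2/S.\tag{8}$$

Let $\mathcal B=\{x:\|x-x^*\|\le2\}$. To a hold that starts at $x\in\mathcal B$ we associate the convex function
$$\varphi(z)=gF(z)+\langle Qx,z\rangle.$$
Its subgradients have norm at most $1+2\nu\le4$. By the theory of subgradient flows [17, Theorems 3.1 and 3.2], there is a Lipschitz curve $X$ with $X(0)=x$ such that, for almost every $s\ge0$,
$$u(s):=\dot X(s)\in-\partial\varphi(X(s)),\qquad\frac{d}{ds}\varphi(X(s))=-\|u(s)\|^2.\tag{9}$$
Integrating the subgradient inequality gives, for every $y$,
$$\tfrac12\|X(\tau)-y\|^2+\int_0^\tau\big(\varphi(X(s))-\varphi(y)\big)\,ds\le\tfrac12\|x-y\|^2.\tag{10}$$

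**Lemma 3.** *If a hold $\tau$ of the schedule starts at $x\in\mathcal B$ and ends at $x'$, then $\|x'-X(\tau)\|\le\zeta$.*

*Proof.* Let the hold start at time $t_0$, and put
$$c(t)=h\sum_{r=t_0}^{t-1}\big((L(r)-\bar L)\otimes I_n\big)(x-x^*).$$
Then $\|c(t)\|\le4hD(T)$. The sequence $Y_t=x(t)+c(t)$ satisfies $Y_{t+1}=Y_t-h(Qx+gv_t)$, where $v_t\in\partial F(x(t))$.

Interpolate it linearly, with $Y(h(t-t_0))=Y_t$. During step $t$ we have $\|Y(s)-x(t)\|\le\alpha:=4h(D(T)+1)$. Write $\dot X=-(Qx+gv)$ with $v\in\partial F(X)$. Monotonicity of $\partial F$ gives
$$\frac d{ds}\tfrac12\|Y-X\|^2=-g\langle v_t-v,Y-X\rangle\le-g\langle v_t-v,Y-x(t)\rangle\le2\alpha.$$
Accounting for $c(t)$ and for the rounding of $\tau/h$, we obtain $\|x'-X(\tau)\|\le\alpha+2\sqrt{\alpha(S+h)}$. By (5), $\alpha\le\zeta^2/(16S)$ and $h\le S$, so this is at most $\zeta$. $\square$

We call $p$ a *certificate at $x$* if
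$$gF(z)\ge gF(x)+\langle p-Qx,z-x\rangle-\theta/4\qquad\forall z.\tag{11}$$
A certificate bounds the harm done by the next hold, however long that hold is.

**Lemma 4** (long hold). *Let $p$ be a certificate at $x\in\mathcal B$, and let a hold $\tau$ of the schedule lead from $x$ to $x'$. Then, for all $y\in\mathcal B$,*
$$\tfrac12\|x'-y\|^2+\tau\Theta(x,y)+\tfrac\tau2|x-y|_Q^2-\tfrac{\tau^2}2\|p\|^2\le\tfrac12\|x-y\|^2+\tau\theta.\tag{12}$$

*Proof.* Put $\beta(s)=\varphi(x)-\varphi(X(s))$. By (9) and the Cauchy–Schwarz inequality, $\|X(s)-x\|^2\le s\beta(s)$. Then (11) gives
$$\beta(s)\le\|p\|\sqrt{s\beta(s)}+\theta/4,$$
so $\beta(s)\le s\|p\|^2+\theta/2$. Also, $\varphi(x)-\varphi(y)=\Theta(x,y)+\frac12|x-y|_Q^2$. Substitution into (10) proves (12) with $X(\tau)$ in place of $x'$ and with error $\tau\theta/2$.

Since $\|X(\tau)-y\|\le4+4\tau$, Lemma 3 shows that passing to $x'$ costs at most $\zeta(5+4\tau)$. This is at most $\tau\theta/2$, because $\tau\ge\tau_0/\rho$. $\square$

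The next lemma shows that a short hold produces a certificate, and that the term $\|p\|^2$ then has the favorable sign. The difficulty is that the velocity of a nonsmooth flow can turn rapidly.

**Lemma 5** (short hold). *Let a hold $\tau=\tau_0$ lead from $x\in\mathcal B$ to $x'$. There is a certificate $p$ at $x'$ such that, for all $y\in\mathcal B$,*
$$\tfrac12\|x'-y\|^2+\tau\Theta(x',y)+\tfrac{\tau^2}2\|p\|^2\le\tfrac12\|x-y\|^2+\tau\theta.\tag{13}$$

*Proof.* Put $\sigma=\tau\exp(-3k)$. Since $256\tau^2\le1$ and $4\rho<\exp(3)$, we have $128\sigma\le\theta$.

*Step 1: turning of the velocity.* For $s<\tau$, define
$$m(s)=\frac{X(\tau)-X(s)}{\tau-s},\qquad P(s)=\frac1{\tau-s}\int_s^\tau\|u\|^2=\frac{\varphi(X(s))-\varphi(X(\tau))}{\tau-s}.$$
Jensen's inequality gives $\|m\|^2\le P$, and the subgradient inequality at $X(s)$ gives $\langle u,m\rangle\ge P$. Therefore $\|u-m\|^2\le\|u\|^2-P$. Since $\dot m=(m-u)/(\tau-s)$ and $\dot P=(P-\|u\|^2)/(\tau-s)$, it follows that
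$$(\tau-s)\|\dot m\|^2\le-\dot P\quad\text{almost everywhere}.$$

Let $e=m(\tau-\sigma)$. Integrate by parts on $[0,\tau-\sigma]$, using the primitive $\tau s-s^2/2\ge\tau s/2$ of $\tau-s$. This gives
$$\int_0^\tau(\tau-s)P\,ds\ge\frac{\tau^2-\sigma^2}2\|e\|^2+\frac\tau2\int_\sigma^{\tau-\sigma}s(\tau-s)\|\dot m\|^2ds.$$
We have $\int_\sigma^{\tau-\sigma}\frac{ds}{s(\tau-s)}\le6k/\tau=1/(4\tau^2)$. By Cauchy–Schwarz, the last term above is therefore at least $2\tau^3\|m(\sigma)-e\|^2$.

Put $\Delta=X(\tau)-x$ and $w=\Delta-\tau e$. Then
$$w=\tau(m(\sigma)-e)+(X(\sigma)-x)-\sigma m(\sigma),$$
so $\|w\|^2\le2\tau^2\|m(\sigma)-e\|^2+128\sigma^2$. Using $\|e\|\le4$ and $\tau\le1/24$, we conclude that
$$\int_0^\tau\big(\varphi(X(s))-\varphi(X(\tau))\big)ds\ge\tfrac{\tau^2}2\|e\|^2+\tau\|w\|^2-14\sigma^2.\tag{14}$$

*Step 2: the inequality for the flow.* Write $X_\tau=X(\tau)$. By (6),
$$\varphi(X_\tau)-\varphi(y)=\Theta(X_\tau,y)+\tfrac12|X_\tau-y|_Q^2-\langle Q\Delta,X_\tau-y\rangle\ge\Theta(X_\tau,y)-\tfrac{\nu^2}2|\Delta|_Q^2.$$
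Let $v=-e-Qx$, so that $v+QX_\tau=Q\Delta-e$. Substituting $\tau e=\Delta-w$ in the cross term and using (6), we get
$$\tfrac{\tau^2}2\|Q\Delta-e\|^2\le\tfrac{\tau^2}2\|e\|^2+\tau\|w\|^2-\tau\Big(1-\frac{\nu^2}4-\frac{\tau\nu^2}2\Big)|\Delta|_Q^2.$$
The bracket is at least $\nu^2/2$. Define
$$\Lambda(z)=\tfrac12\|z-y\|^2+\tau\Theta(z,y)+\tfrac{\tau^2}2\|v+Qz\|^2.$$
Combining the last two inequalities with (10) and (14) gives
$$\Lambda(X_\tau)\le\tfrac12\|x-y\|^2+14\sigma^2.\tag{15}$$

*Step 3: the certificate.* For almost every $s\in[\tau-\sigma,\tau]$ and every $z$,
$$\varphi(z)\ge\varphi(X(s))-\langle u(s),z-X(s)\rangle\ge\varphi(X_\tau)-\langle u(s),z-X_\tau\rangle-16\sigma.$$
Averaging over these $s$ gives $gF(z)\ge gF(X_\tau)+\langle v,z-X_\tau\rangle-16\sigma$. The vector $v$ is an average of subgradients of $gF$, so $\|v\|\le1$. By Lemma 3, replacing $X_\tau$ by $x'$ adds at most $2\zeta$ to the error. Since $16\sigma+2\zeta\le\theta/4$, the vector $p=v+Qx'$ is a certificate at $x'$.

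Both $X_\tau$ and $x'$ lie within distance 3 of $x^*$. On that ball, $\Lambda$ has Lipschitz constant at most $5+\tau(1+5\nu)+\tau^2\nu(1+3\nu)\le6$. Since $14\sigma^2+6\zeta\le\tau\theta$, inequality (15) implies (13). $\square$

### 3.2. Convergence Analysis

We now show that (13) survives the recursion (3). Each level roughly doubles the number of broadcasts, while it multiplies the elapsed time by $\rho>2$. Write $V(x)=\frac12\|x-x^*\|^2$.

**Lemma 6.** *Let $0\le j\le k$. Suppose that a copy of $H_j$ in the schedule leads from $x$ to $x'$, and that $V(x)+2\omega S_j\le2$. Then $x'\in\mathcal B$, and there is a certificate $p$ at $x'$ such that, for all $y\in\mathcal B$,*
$$\tfrac12\|x'-y\|^2+S_j\Theta(x',y)+\tfrac{S_j^2}2\|p\|^2\le\tfrac12\|x-y\|^2+4^j\theta S_j.\tag{16}$$

*Proof.* Inequality (16) at $y=x^*$, together with (8) and $4^j\theta\le\omega$, gives $V(x')\le V(x)+2\omega S_j\le2$. Thus $x'\in\mathcal B$ follows from (16). For $j=0$, inequality (16) is Lemma 5.

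Assume the lemma for some $j<k$, and consider a copy of $H_{j+1}$ whose initial state $x$ satisfies the hypothesis. Put $A=S_j$, $\tau=A/\rho$, and $\theta'=4^j\theta$. Let $x^1$, $x^2$, and $x^3$ be the states after the first copy of $H_j$, the middle hold, and the second copy, respectively.

By induction, $x^1\in\mathcal B$ has a certificate $p^1$ with
$$\tfrac12\|x^1-y\|^2+A\Theta(x^1,y)+\tfrac{A^2}2\|p^1\|^2\le\tfrac12\|x-y\|^2+A\theta'.\tag{17}$$
Add (12) for the middle hold and take $y=x^*$. Since $\tau\le A$, we obtain $V(x^2)\le V(x)+2\omega(A+\tau)$. Thus $V(x^2)+2\omega A\le2$, and the induction hypothesis applies to the second copy. In particular, $x^3\in\mathcal B$, and it has a certificate $p^3$.

Put $U=A^2\|p^3\|^2-\tau^2\|p^1\|^2$. Adding (12) for the middle hold to (16) for the second copy gives, for all $y\in\mathcal B$,
$$\begin{aligned}\tfrac12\|x^3-y\|^2+\tau\Theta(x^1,y)+A\Theta(x^3,y)+\tfrac\tau2|x^1-y|_Q^2+\tfrac U2\\ \le\tfrac12\|x^1-y\|^2+(A+\tau)\theta'.\end{aligned}\tag{18}$$
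Evaluate (18) at $y=x^1$ and at $y=x^3$, and add the results. The terms $\frac12\|x^1-x^3\|^2$ cancel, and the antisymmetry of $\Theta$ leaves
$$U+\tfrac\tau2|x^1-x^3|_Q^2-(A-\tau)\Theta(x^1,x^3)\le2(A+\tau)\theta'.\tag{19}$$

Now add (17), (18), and $\rho$ times (19). We use the identities
$$\rho(A-\tau)=A+\tau=\sqrt2A,\qquad2A+\tau=\rho A,\qquad1+2\rho=\rho^2.$$
The coefficient of $\|p^1\|^2$ is $(A^2-\rho^2\tau^2)/2=0$, and the sum is
$$\tfrac12\|x^3-y\|^2+\rho A\,\Theta(x^3,y)+\tfrac{(\rho A)^2}2\|p^3\|^2+\mathcal R\le\tfrac12\|x-y\|^2+(1+2\sqrt2)\rho A\theta',$$
where
$$\mathcal R=\sqrt2A\big[\Theta(x^1,y)-\Theta(x^1,x^3)-\Theta(x^3,y)\big]+\tfrac\tau2\big(|x^1-y|_Q^2+\rho|x^1-x^3|_Q^2\big).$$
By (7) and the arithmetic–geometric mean inequality,
$$\mathcal R\ge A\big(\rho^{-1/2}-0.45\sqrt2\big)\,|x^1-y|_Q\,|x^1-x^3|_Q\ge0,$$
because $\rho^{-1/2}>0.64>0.45\sqrt2$. Since $\rho A=S_{j+1}$ and $1+2\sqrt2<4$, this proves (16) for $j+1$. $\square$

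**Theorem 7** (acceleration). *Let Assumptions 1 and 2 hold, and let $k\geq1$ satisfy $\rho^k\ge24k\kappa$. Run (2) with the schedule $H_k$, the step-size (4), and any gain satisfying (5). Then each agent broadcasts $K=2^{k+1}-1$ times, and for every choice of subgradients,*
$$\mathcal E(x(T))\le15\,MR\,\sqrt{k\kappa}\;\rho^{-k/2}.\tag{20}$$
*Consequently, any accuracy $\varepsilon\in(0,1]$ is attained with*
$$K\le C\Big(\frac\kappa{\varepsilon^2}\log\frac{2\kappa}\varepsilon\Big)^{\log_\rho2}\tag{21}$$
*broadcasts per agent, where $C$ is an absolute constant. For fixed $\kappa$, this is $O(\varepsilon^{-1.573})$.*

*Proof.* We have $V(x(0))+2\omega S\le3/2$, so Lemma 6 applies with $j=k$. At $y=x^*$ it gives $S\,\Theta(x(T),x^*)\le\frac12+\omega S=1$. By (8),
$$\mathcal E(x(T))\le\frac3{gS}=3\sqrt{\frac{24k\kappa}{\rho^k}},$$
which proves (20).

For (21), take the least $k\geq1$ with $\rho^k\ge225k\kappa/\varepsilon^2$. Then $\rho^k=O(\kappa\varepsilon^{-2}\log(2\kappa/\varepsilon))$ and $K<2(\rho^k)^{\log_\rho2}$. Finally, $2\log_\rho2=1.5728\ldots<1.573$. $\square$

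**Remark 8.** The bound concerns the final states, so the agents need no running averages. The saving is paid for with local computation. For a given fixed or periodic graph sequence, $D(T)$ is bounded, and (5) can be met with $T=O(S^2/\zeta^2)=O((\kappa/\varepsilon^2)^8)$ iterations. We have not optimized this exponent.

### 3.3. Lower Bounds

In this subsection $n=2$, $M=R=1$, and $0<\varepsilon\le1/(4N)$. We let $K$ be the number of instants in $[0,T)$ at which some agent broadcasts. These instants divide $[0,T)$ into $K$ holds. Write $\gamma_t=hg(t)$.

**Assumption 9** (step-sizes). The sequence $g(t)$ is nonincreasing, and $\sum_{t<T}\gamma_t^2\le\Gamma$.

This is a quantitative form of the monotonicity and square summability required in [6]. The parameters of Theorem 7 satisfy it with $\Gamma=1$ when $h$ is small.

Denote points of $\mathbb R^2$ by $(\xi,\eta)$. For $b=2N\varepsilon$ and a parameter $0<a\le1/12$, let
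$$\psi(\xi,\eta)=\max\{a|\xi|,\ b(1-\eta)\}.$$
We use two instances.

- **Instance A** (any $N$): $f_1=\xi/2+\psi$, $f_2=-\xi/2$, and $f_i=0$ for $i\ge3$.
- **Instance B** ($N=2$): $f_1=\xi/2+\psi$ and $f_2=-\xi/2+\psi$. The two agents select subgradients symmetrically under the reflection $\xi\mapsto-\xi$.

All agents start at the origin, so Assumption 2 holds with $x^*=(0,1)$.

Instance B is used only with synchronous or threshold rules on balanced graphs. By induction on $t$, the states and held values of the two agents are then mirror images. In particular, $\eta_1=\eta_2$, and this common value is nondecreasing and hence nonnegative.

Call a step $t$ *productive* if $a|\xi_1(t)|\le b(1-\eta_1(t))$ and $\gamma_t\le4b\Gamma$. The *mass* of a set of steps is the sum of their $\gamma_t$.

**Lemma 10.** *Let every $W(t)$ be weight-balanced, and let Assumption 9 hold. In either instance:*

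*(i) If $\mathcal E(x(T))\le\varepsilon$, the productive steps before $T$ have mass at least $1/(8\varepsilon)$.*

*(ii) Suppose that $1-\eta_1\le Z$ on an interval of steps, and that $\xi_1$ moves in one fixed direction by at least $a\gamma_t$ at each of them. Then the productive steps in this interval have mass at most $2bZ/a^2+4b\Gamma$.*

*Proof.* (i) Let $m$ be the mass of the steps $t<T$ with $a|\xi_1|\le b(1-\eta_1)$. The second coordinate of $\nabla f_1$ lies in $[-b,0]$ and vanishes at all other steps. By weight balance, the consensus term does not change the mean $\bar\eta$.

In Instance A, we get $\bar\eta(T)\le bm/N$. Convexity gives $\mathcal E\ge b(1-\bar\eta)/N$, so $\bar\eta(T)\ge1/2$ and $m\ge N/(2b)$. In Instance B, we have $\bar\eta(T)\le bm$ and $\mathcal E\ge b(1-\bar\eta)$, so $m\ge3/(4b)$.

The steps with $\gamma_t>4b\Gamma$ have mass at most $1/(4b)$. In both cases, the remaining mass is at least $N/(4b)=1/(8\varepsilon)$.

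(ii) At a productive step, $|\xi_1|\le bZ/a$. Hence $\xi_1$ moves by at most $2bZ/a$ from the first productive step to the last. The steps in this range, excluding the last, have mass at most $2bZ/a^2$. The last has mass at most $4b\Gamma$. $\square$

A rule is *causal* if its decisions at time $t$ are determined by the objectives, the states $x(0),\dots,x(t)$, and the weights $W(0),\dots,W(t)$. Such a rule may be asynchronous and may use global information.

**Theorem 11** (switching weights). *Let $W$ be strongly connected and weight-balanced, and let $0<\mu\le1$. Fix a gain, step-sizes satisfying Assumption 9, and a deterministic causal rule. There are an instance and a sequence $W(t)\in\{W,(1+\mu)W\}$ with the following property. If $\mathcal E(x(T))\le\varepsilon$ and $\|x_1(t)-x^*\|\le Z$ for all $t<T$, then*
$$K\ge\frac1{64N\,(144Z/\mu^2+3\Gamma)\,\varepsilon^2}.\tag{22}$$
*If $N=2$ and the rule is synchronous or a threshold rule, then (22) holds with $Z=1$ and no boundedness hypothesis.*

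*Proof.* Take $a=\mu/12$. Use Instance A for the first assertion and Instance B for the second. In both cases $1-\eta_1\le Z$.

Set $W(0)=W$. For $t\ge1$, let
$$u=\sum_jw_{1j}\big(\hat\xi_j(t-1)-\hat\xi_1(t-1)\big),$$
where the $w_{1j}$ are entries of $W$. Choose $W(t)=\chi W$, with $\chi=1$ if $u\le g(t)/(2+\mu)$ and $\chi=1+\mu$ otherwise. In the first case, $\chi u-g(t)/2\le-2ag(t)$. In the second case, $\chi u-g(t)/2\ge2ag(t)$.

After the first step of a hold, $u$ is constant, and the increment of $\xi_1$ differs from $h(\chi u-g(t)/2)$ by at most $a\gamma_t$. Since $g$ is nonincreasing, the rest of the hold splits into at most two intervals to which Lemma 10(ii) applies. Including the first step, the productive mass of the hold is at most
$$4bZ/a^2+12b\Gamma=8N\varepsilon\,(144Z/\mu^2+3\Gamma).$$
Lemma 10(i) now gives (22). $\square$

**Theorem 12** (bounded holds). *Let $N=2$ and $w_{12}(t)=w_{21}(t)=1$, and let Assumption 9 hold. Consider a synchronous rule whose holds contain at most $\bar\tau/h$ steps, where $\bar\tau\ge1$. There is an instance on which $\mathcal E(x(T))\le\varepsilon$ requires*
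$$K\ge\frac1{128\,(972\bar\tau^2+\Gamma)\,\varepsilon^2}.\tag{23}$$

*Proof.* Use Instance B with $a=1/(36\bar\tau)$, and put $r=b/a$. During a hold, $u=\hat\xi_2-\hat\xi_1$ is constant, and $\xi_1$ starts at $-u/2$. Its increments differ from $h(u-g(t)/2)$ by at most $a\gamma_t$.

Suppose first that $u\ge4r$. Before any productive step, $\xi_1$ must increase by at least $u/2-r\ge u/4$. Some earlier step of the hold therefore satisfies
$$u-(\tfrac12-a)g(t)\ge\frac u{4\bar\tau}.$$
This inequality persists for the rest of the hold, and it implies $g(t)\le3u$. Every later increment is thus at least $h(u/(4\bar\tau)-2ag(t))\ge a\gamma_t$. By Lemma 10(ii), the productive mass is at most $2r/a+4b\Gamma$.

Suppose next that $u<4r$. The steps with $g(t)\ge16r$ form an initial interval of the hold, on which every increment is at most $-a\gamma_t$. Lemma 10(ii) applies to this interval. The remaining steps have total mass at most $16r\bar\tau\le r/a$.

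In both cases, the productive mass of the hold is at most $3r/a+4b\Gamma=16\varepsilon(972\bar\tau^2+\Gamma)$. Lemma 10(i) gives (23). $\square$

**Remark 13.** On the graph of Theorem 12, with zero objectives, broadcasting every $q$ steps multiplies the disagreement by $1-2hq$ per period. Stability requires $hq\le1$, so every stable periodic schedule obeys (23) with $\bar\tau=1$. Theorem 7 applies to the same graph with $\kappa=1$. Aperiodic broadcasting is therefore polynomially better there.

Both lower bounds also hold for running averages of the states, because $\bar\eta$ is nondecreasing. Their order $\varepsilon^{-2}$ matches the guarantee for running averages under broadcasting at every step [1].

Theorems 7 and 11 differ in the order of choice. In Theorem 7, the gain is chosen small relative to the rate at which the graphs average out. In Theorem 11, the graph sequence is chosen after the algorithm.

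## 4. Numerical Example

We evaluate the formulas for one directed network; no simulation is involved. Let $N=5$, and let $\Pi$ be the cyclic permutation matrix. Take $L(t)=1.25(I-\Pi)$ for even $t$ and $L(t)=0.75(I-\Pi^T)$ for odd $t$.

The average $\bar L$ is normal, with eigenvalues $1-\cos\phi\pm0.25\,\mathrm i\sin\phi$ for $\phi\in\{0,2\pi/5,4\pi/5\}$. The best constant in (1) is $0.25\cot(\pi/5)\approx0.344$, so Assumption 1 holds. The condition number is $\kappa\approx2.618$.

In units of $\tau_0$, the holds inserted at successive levels of (3) are approximately $0.41$, $1$, $2.41$, $5.83$, and $14.07$. For large $k$, doubling the number of broadcasts divides the bound (20) by about $\sqrt\rho\approx1.554$. The corresponding factor for the classical bound is $\sqrt2\approx1.414$.

The proved advantage is asymptotic. For instance, $k=20$ uses about $2.1\times10^6$ broadcasts per agent, and (20) guarantees only $\varepsilon\approx0.016$.

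## 5. Conclusion and Future Work

For graph sequences with a strongly connected, balanced, and nearly symmetric time average, the update law of [6] reaches accuracy $\varepsilon$ with $O(\varepsilon^{-1.573})$ broadcasts, given a tuned step-size, a small gain, and the schedule (3). Under Assumption 9, stable periodic broadcasting cannot achieve this on the two-agent graph. Neither can any deterministic causal trigger with bounded states when the weights switch arbitrarily.

We have not shown that the exponent $2\log_\rho2$ is optimal for this law. It also remains open whether condition (1) can be removed, and whether the same saving is possible with only $O(\varepsilon^{-2})$ local iterations.
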